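\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\name}{\textsc{NAGL}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Solve}{\textsc{Solve}}
\newcommand{\Step}{\textsc{Step}}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\flow}{flow}

\title{Neighborhood-Aware Graph Labeling\\ without a Given Tree Decomposition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Neighborhood-Aware Graph Labeling (\name), each vertex of a graph $G$ receives one of $L$ labels and earns a reward determined by the labels on its closed neighborhood. The total reward is to be maximized. Let $t=\tw(G^2)$. Shahverdikondori, Elahi, Thiran and Kiyavash solve \name{} in time $O^*(L^{t+1})$, provided that an optimal tree decomposition of $G^2$ is supplied. They show under SETH that the base $L$ is optimal, provided that rewards of unbounded arity may be encoded succinctly. We remove both provisos, the first at the price of randomization and a factor $L^{o(1)}$ in the base.

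For every $\eps\in(0,1]$, we find an optimal labeling from the instance alone in expected time $O^*\bigl(2^{O((t+1)/\eps^2)}+L^{(1+\eps)(t+1)}\bigr)$. This gives the base $L\cdot 2^{O(\sqrt{\log L})}$. For all sufficiently large $L$, it improves on the base $L^2$ obtained from Korhonen's $2$-approximation of treewidth. The main tool is a randomized algorithm that, for any $n$-vertex graph of treewidth $t$, finds a tree decomposition with bags of size at most $(1+\eps)(t+1)$ in the single-exponential time $2^{O((t+1)/\eps^2)}n^{O(1)}$. On the hardness side we assume only the Primal Pathwidth SETH. For every fixed $L\ge2$, we exclude time $O^*((L-\eps)^t)$ even for explicit $0/1$ reward tables on planar bipartite graphs of maximum degree three.
\end{abstract}

\section{Introduction}

Objectives that are sums of local terms are usually optimized in two stages. One first finds a tree decomposition of the interaction graph and then runs a dynamic program over it. Fine-grained analyses tend to charge only for the second stage. The first stage affects the base of the running time, however, because a decomposition that is twice too wide squares the size of the tables.

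We study this issue for the Neighborhood-Aware Graph Labeling (\name) problem of Shahverdikondori, Elahi, Thiran and Kiyavash~\cite{SETK}. Given a graph $G=(V,E)$, a set of $L$ labels and a reward function $f_v$ for each vertex, one seeks a labeling $x$ that maximizes $\sum_{v}f_v(x_{N[v]})$. This is the offline problem solved by algorithms for bandits with network interference~\cite{AAMW,JSK}. Its interaction graph is the square $G^2$, and we write $t=\tw(G^2)$. The notation $O^*$ hides a polynomial in the size of the instance.

The main result of~\cite{SETK} is an $O^*(L^{t+1})$ algorithm together with a proof that, under the Strong Exponential Time Hypothesis (SETH), the base $L$ cannot be lowered. Each half has a proviso. The algorithm must be handed an optimal decomposition of $G^2$. The lower bound stores an entire formula in the reward of the center of a star, so it does not apply to bounded degrees or to rewards given as tables.

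The table shows the total running time when the decomposition has to be computed. For fixed $L$, the only earlier entry of the form $c^t$ has $c\ge L^2$.

\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\hline
Decomposition computed by & Time for \name{} ($t\ge1$), up to polynomial factors\\
\hline
Bodlaender~\cite{Bod}, as proposed in~\cite{SETK} & $2^{O(t^3)}+L^{t+1}$\\
Korhonen and Lokshtanov~\cite{KL}, exact & $2^{O(t^2)}+L^{t+1}$\\
Korhonen and Lokshtanov~\cite{KL}, approximate & $t^{O(t/\eps)}+L^{(1+\eps)t+1}$\\
Korhonen~\cite{Kor} & $2^{O(t)}+L^{2(t+1)}$\\
This paper (randomized) & $2^{O(t/\eps^2)}+L^{(1+\eps)(t+1)}$\\
\hline
\end{tabular}
\end{center}

Our algorithm follows the framework of Korhonen and Lokshtanov~\cite{KL}. Their approximation grows a few cliques one vertex at a time. It makes $O(t/\eps)$ successive guesses, each among $t^{O(1)}$ possibilities, so that every added vertex belongs to a bag of an unknown solution. We let each clique contain $O(\eps t)$ vertices that belong to no such bag. A neighbor of a random vertex of a suitable clique is then an acceptable addition with probability $\Omega(\eps)$. The surplus vertices accumulate, but they can all be removed by one guess among $2^{O(t)}$ possibilities, and such a guess is needed only $O(1/\eps^2)$ times along a branch of the search.

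Appendix~\ref{app:related} discusses related work and lists the ingredients taken from~\cite{KL}. Two proofs are deferred to Appendix~\ref{app:proofs}.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item Assuming the Primal Pathwidth SETH, which is implied by SETH, we show that no fixed $L\ge2$ admits an $O^*((L-\eps)^t)$ algorithm. This holds for explicit $0/1$ tables on planar bipartite graphs of maximum degree three (Theorem~\ref{thm:lower}).
\item We give a randomized $(1+\eps)$-approximation of the optimal bag size of a tree decomposition. It applies to all graphs, and its running time is single-exponential in the treewidth for each fixed $\eps$ (Theorem~\ref{thm:tw}). We know of no earlier single-exponential algorithm with a ratio below~$2$.
\item We solve \name{} exactly, with arbitrary rewards and no decomposition in the input, in expected time $O^*\bigl((L\cdot2^{O(\sqrt{\log L})})^{t+1}\bigr)$ (Theorem~\ref{thm:main}). The base thus drops from $L^2$ to $L^{1+o(1)}$ as $L$ grows. For small label sets, such as $L=2$, we claim no speedup.
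\end{itemize}

\section{Preliminaries and problem setup}

Graphs are finite, simple and undirected. We write $[m]=\{1,\dots,m\}$, and $N[v]$ denotes the closed neighborhood of $v$. Logarithms are binary.

An instance of \name{} consists of a graph $G=(V,E)$ on $n$ vertices, the label set $[L]$ with $L\ge2$, and rational-valued functions $f_v$ on $[L]^{N[v]}$. The task is to find a labeling that attains
\[
\OPT=\max_{x\in[L]^V}\ \sum_{v\in V}f_v(x_{N[v]}).
\]
As in~\cite{SETK}, our algorithm assumes only that each $f_v$ can be evaluated in time polynomial in the size of the instance. The degree of the polynomial hidden by $O^*$ in our upper bounds does not depend on $L$ or $\eps$.

\begin{definition}[Square]
The graph $G^2$ has vertex set $V$. Two distinct vertices are adjacent in $G^2$ if some set $N[v]$ contains both.
\end{definition}

\begin{definition}[Tree decomposition and treewidth]
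A \emph{tree decomposition} of a graph $H$ is a tree $T$ with a \emph{bag} $B_y\subseteq V(H)$ at each node $y$. Every edge of $H$ must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The \emph{width} is the largest bag size minus one, and $\tw(H)$ is the least possible width. If $T$ is a path, we speak of a \emph{path decomposition}.
\end{definition}

Every clique of $H$ lies in some bag of every tree decomposition of $H$. We use the dynamic program of~\cite{SETK} as a black box.

\begin{theorem}[{\cite[Theorem 14]{SETK}}]\label{thm:dp}
Given a tree decomposition of $G^2$ with bags of size at most $\kappa$, an optimal labeling can be computed in time $O^*(L^\kappa)$.
\end{theorem}

\begin{definition}[Separators]
A \emph{separation} of $H$ is a partition $(P,M,Q)$ of $V(H)$, with empty parts allowed, such that no edge joins $P$ to $Q$. For $A,B\subseteq V(H)$, an \emph{$(A,B)$-separator} is a vertex set that meets every path from $A$ to $B$, including one-vertex paths. It may intersect $A\cup B$. Its minimum size is denoted by $\flow(A,B)$.
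\end{definition}

By Menger's theorem, $\flow(A,B)$ is the maximum number of vertex-disjoint paths from $A$ to $B$.

\section{Computational hardness of \name}

This section shows that the base $L$ is needed even when each reward reads at most four labels.

\begin{definition}[Primal Pathwidth SETH~\cite{Lam}]
The \emph{primal graph} of a formula or of a constraint satisfaction instance joins two variables when they share a constraint. The hypothesis pw-SETH states that for no $\eps>0$ can one decide $3$-SAT in time $O^*((2-\eps)^p)$, given a path decomposition of the primal graph of width $p$.
\end{definition}

A \emph{$3$-CSP} is a constraint satisfaction instance in which every constraint involves at most three variables.

\begin{theorem}[Lampis~\cite{Lam}]\label{thm:csp}
SETH implies pw-SETH. Under pw-SETH, for all fixed $L\ge2$ and $\eps\in(0,1)$, satisfiability of a $3$-CSP over $[L]$ cannot be decided in time $O^*((L-\eps)^p)$, given a path decomposition of its primal graph of width $p$.
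\end{theorem}

Routing each variable along its own path of $G$ would double the width, since cutting the square of a path takes two vertices. We therefore send two variables across each connecting edge, one on each endpoint.

\begin{lemma}[$3$-CSP to \name{} on a planar subcubic graph]\label{lem:reduction}
Fix $L\ge2$. From a $3$-CSP $\varphi$ over $[L]$ and a width-$p$ path decomposition of its primal graph, one can construct in polynomial time an instance of \name{} with $L$ labels and $0/1$ rewards, together with a path decomposition of $G^2$ of width at most $p+11$. The graph $G$ is planar and bipartite, has maximum degree at most three, and $\OPT=n$ if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
List the tuples forbidden by the constraints as partial assignments $\pi_1,\dots,\pi_D$. We may assume $D\ge1$. Associate each $\pi_j$ with a bag that contains its variables, and sort the list by the positions of these bags. Let $h=\lceil(p+1)/2\rceil$. Scanning the bags from left to right, give each variable a \emph{register} in $[2h]$, so that variables sharing a bag have different registers.

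Register $r$ \emph{holds} the variable $z$ at time $j$ if $z$ has register $r$ and lies in the bag of $\pi_j$. The times at which a variable is held form an interval. A register \emph{persists} at time $j\ge2$ if it holds the same variable at times $j-1$ and $j$.

\emph{The graph.} For $j\in[D]$ and $r\in[2h]$, create a path $a_{j,r}b_{j,r}c_{j,r}$, and add the edge $b_{j,r-1}a_{j,r}$ if $r\ge2$. For $q\in[h]$, add a vertex $e_{j,q}$ adjacent to $a_{j,2q-1}$ and $a_{j,2q}$, and a vertex $o_{j,q}$ adjacent to $c_{j,2q-1}$ and $c_{j,2q}$. Add the edge $o_{j,q}e_{j+1,q}$ if $j<D$. All degrees are at most three.

Place $a_{j,r},b_{j,r},c_{j,r}$ at the points $(5j+1,r)$, $(5j+2,r)$, $(5j+3,r)$. Place $e_{j,q}$ and $o_{j,q}$ at $(5j,2q-\frac12)$ and $(5j+4,2q-\frac12)$. The straight-line drawing has no crossings. Each edge changes the first coordinate by one, so $G$ is bipartite.

\emph{The rewards.} A vertex earns $1$ if the labeling $x$ passes its test below, and $0$ otherwise. A vertex without a test always earns $1$.
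\begin{itemize}
\item $b_{j,r}$ tests that $x(a_{j,r})=x(c_{j,r})$. If $r=2h$, it also tests that $x(b_{j,r})=1$.
\item $o_{j,q}$, for $j<D$, tests that $x(o_{j,q})=x(c_{j,2q-1})$ and $x(e_{j+1,q})=x(c_{j,2q})$.
\item $e_{j,q}$, for $j\ge2$, tests that $x(a_{j,2q-1})=x(o_{j-1,q})$ if register $2q-1$ persists at time $j$, and that $x(a_{j,2q})=x(e_{j,q})$ if register $2q$ does.
\item $a_{j,r}$ tests that $x(b_{j,r})=1$ implies one of the following: either $r\ge2$ and $x(b_{j,r-1})=1$, or register $r$ holds a variable $z$ of $\pi_j$ at time $j$ and $x(a_{j,r})\ne\pi_j(z)$.
\end{itemize}
Each test reads only the closed neighborhood of its vertex.

Suppose that all tests pass. The first three tests give $x(a_{j,r})=x(a_{j-1,r})$ whenever $r$ persists at time $j$. Hence these labels assign a single value to each variable that is ever held. Assign the other variables arbitrarily. For each $j$ there is a least $r$ with $x(b_{j,r})=1$, and the test of $a_{j,r}$ shows that the assignment differs from $\pi_j$. So $\varphi$ is satisfiable.

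Conversely, take a satisfying assignment. Label $a_{j,r}$ and $c_{j,r}$ with the value of the variable held by $r$ at time $j$, or with $1$ if there is none. Label the vertices $o_{j,q}$ and $e_{j,q}$ as the second test requires. For each $j$, pick a register $r_j$ holding a variable on which the assignment differs from $\pi_j$. Label $b_{j,r}$ with $1$ if $r\ge r_j$ and with $2$ otherwise. All tests pass.

\emph{The width.} The \emph{cell} $(j,q)$ consists of $e_{j,q}$, $o_{j,q}$ and the six vertices $a_{j,r},b_{j,r},c_{j,r}$ with $r\in\{2q-1,2q\}$. Order the cells lexicographically. The bag of a cell contains its eight vertices, their at most four neighbors in other cells, and both ends of every edge that joins an earlier cell to a later cell. There are at most $h-1$ such edges, so the bag has size at most $2h+10\le p+12$.

Each set $N[v]$ lies in the bag of the cell of $v$. The bags containing $v$ form a union of intervals that all contain this cell, so they form an interval. The bags are therefore a path decomposition of $G^2$.
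\end{proof}

\begin{theorem}[Lower bound for explicit rewards]\label{thm:lower}
Fix $L\ge2$ and $\eps\in(0,1)$. Assuming pw-SETH, \name{} with $L$ labels cannot be solved in time $(L-\eps)^{\tw(G^2)}n^{O(1)}$. This holds even for explicit $0/1$ reward tables on planar bipartite graphs of maximum degree three.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduction}, such an algorithm would decide a $3$-CSP in time $O^*((L-\eps)^{p+11})$, contrary to Theorem~\ref{thm:csp}.
\end{proof}

\begin{remark}[The degree bound]
Degree three is the smallest possible here. If $G$ has maximum degree two, then $\tw(G^2)\le4$.
\end{remark}

\section{Algorithm and upper bound}

In view of Theorem~\ref{thm:dp}, it suffices to find a nearly optimal tree decomposition in single-exponential time. We do so for an arbitrary graph $H$ and return to $H=G^2$ in Section~\ref{sec:upper}.

\subsection{Preliminaries: partial decompositions and important cuts}

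\begin{theorem}[Known treewidth algorithms]\label{thm:known}
Let $H$ have $n$ vertices and treewidth $t$. A tree decomposition of width at most $2t+1$ can be computed in time $2^{O(t)}n^{O(1)}$ \textup{\cite{Kor}}. One of width $t$ can be computed in time $2^{O(t^2)}n^{O(1)}$ \textup{\cite{KL}}.
\end{theorem}

The \emph{torso} of a set $X\subseteq V(H)$ is obtained from $H[X]$ by turning the neighborhood of each component of $H-X$ into a clique.

\begin{theorem}[Local improvement, {\cite[Section 4]{KL}}]\label{thm:improve}
Suppose we are given an $n$-vertex graph $H$, a tree decomposition of $H$ with at most $n$ nodes, and a largest bag $W$ of it. Suppose we are also given a set $X\supseteq W$ and a tree decomposition of its torso in which all bags are smaller than $W$. Then we can compute in polynomial time a tree decomposition of $H$ with at most $n$ nodes, with no bag larger than $W$, and with fewer bags of size $|W|$ than the given one.
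\end{theorem}

We represent decompositions of torsos as follows.

\begin{definition}[Partial decomposition]
A \emph{partial decomposition of order $k$} is a tree decomposition of $H$ whose nodes are divided into \emph{inner} and \emph{outer} nodes. Inner bags have size at most $k$. Every outer node is a leaf adjacent to an inner node, and its bag may have any size. The \emph{core} $X$ is the union of the inner bags.
\end{definition}

The subtree condition gives two facts that we use throughout.
\begin{enumerate}
\item[(F1)] If the outer node $x$ has neighbor $y$, then $B_x\cap X=B_x\cap B_y$.
\item[(F2)] A vertex outside $X$ lies in exactly one bag, and this bag contains all its neighbors.
\end{enumerate}
By (F1), every clique contained in $X$ lies in an inner bag. By (F2) and (F1), so does the neighborhood of each component of $H-X$. Hence the inner bags form a tree decomposition of the torso of $X$.

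Let $F$ be a nonempty vertex set and $\tau\notin F$ a vertex. An \emph{$(F,\tau)$-cut} is an $(F,\{\tau\})$-separator $S$ that is disjoint from $F\cup\{\tau\}$. Its \emph{reach} is the set of vertices reachable from $F$ after $S$ is deleted. The cut is \emph{important} if it is inclusion-minimal and no $(F,\tau)$-cut of size at most $|S|$ has a reach that properly contains the reach of $S$.

\begin{theorem}[{\cite{Marx,CLL}; see \cite[Chapter 8]{Cygan}}]\label{thm:important}
There are at most $4^k$ important $(F,\tau)$-cuts of size at most $k$, and they can be listed in time $4^kn^{O(1)}$.
\end{theorem}

\subsection{Covering a few cliques}\label{sec:cover}

Fix integers $k\ge s\ge1$ and put $K=k+3s$. In the application, $s$ is a small constant fraction of $k$.

\begin{definition}[Configuration, cover and witness]
A \emph{configuration} $\I$ consists of a graph $H$ and a nonempty list of cliques $W_i$ of $H$, called \emph{terminals}. Each terminal has size at most $K$ and carries an integer \emph{allowance} $\ell_i\in[s,2s]$.
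\begin{itemize}
\item A \emph{cover} of $\I$ is a partial decomposition of order $K$ whose core contains every terminal.
\item A \emph{witness} for $\I$ is a partial decomposition of order $k$, with core $X$, together with pairwise distinct outer nodes $x_i$ such that
\[
W_i\subseteq B_{x_i}\quad\text{and}\quad|W_i\setminus X|\le\ell_i\qquad\text{for all }i.
\]
\end{itemize}
\end{definition}

We want to find a cover whenever a witness exists. Witnesses appear only in the analysis. Their order remains $k$ throughout the recursion, so the additive loss $3s$ is incurred only once.

\begin{lemma}[Covering]\label{lem:cover}
There is a randomized algorithm that, given a configuration with $n$ vertices and at most $m$ terminals, runs in time $2^{O(Km(\log m+K/s))}n^{O(1)}$ and either returns a cover or fails. If a witness exists, it returns a cover with probability at least $1/2$.
\end{lemma}

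To measure progress, let $U_i=\bigcup_{j\ne i}W_j$ and $\lambda_i=\flow(W_i,U_i)$, so that $0\le\lambda_i\le K$. Define
\[
\mu(\I)=\sum_i(3K-\lambda_i),\qquad \psi(\I)=\sum_i\ell_i,\qquad
\nu(\I)=1+\binom{|V(H)|}{2}-|E(H)|.
\]
The algorithm uses three operations: splits, resets and random moves. The first two are special cases of restriction.

\paragraph{Restrictions.}
Let $(P,M,Q)$ be a separation of $H$. Let $J$ be a nonempty set of indices such that $W_j\subseteq Q\cup M$ for $j\in J$ and $W_i\subseteq P\cup M$ for $i\notin J$. The \emph{restriction of $\I$ to $P\cup M$} deletes $Q$, turns $M$ into a clique, and replaces the terminals indexed by $J$ with the single terminal $M$. We apply it only when $|M|\le K$, and we specify the allowance of $M$ each time. Part~(b) below adapts the pulling lemma of~\cite{KL} to witnesses.

\begin{lemma}[Restriction]\label{lem:restrict}
\begin{enumerate}
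\item[\textup{(a)}] A restriction increases neither $\mu$ nor $\nu$.
\item[\textup{(b)}] Fix a witness for $\I$, an index $b\in J$ and an integer $\ell\in[s,2s]$. Suppose that $H[Q\cup M]$ contains $|M|$ disjoint paths from $M$ to $B_{x_b}$, of which at most $\ell$ avoid $X$. Then the restriction, with allowance $\ell$ for $M$, has a witness.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The claim for $\nu$ is clear. For $i\notin J$, take $\lambda_i$ disjoint paths from $W_i$ to $U_i$, and stop each at its first vertex in $M$, if it has one. A path that avoids $M$ stays in $P$, so it ends in a terminal that is retained. Thus $\lambda_i$ does not decrease.

If $J=\{b\}$, every path from $U_b$ to $W_b$ meets $M$. Stopping such paths at $M$ shows that the new terminal has flow at least $\lambda_b$ to the other terminals. If $|J|\ge2$, then terms of $\mu$ with sum at least $4K$ are replaced by one term of value at most $3K$.

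(b) Let $R_v$ be the path that starts at $v\in M$. Keep the tree and the types of its nodes, and replace each bag $B_y$ by
\[
B'_y=(B_y\cap P)\cup\{v\in M: R_v\text{ meets }B_y\}.
\]
The paths are disjoint and avoid $P$, so $|B'_y|\le|B_y|$. The bags that meet a path form a subtree. Moreover, $B'_y\supseteq B_y\cap(P\cup M)$ for all $y$, and $B'_{x_b}\supseteq M$. We therefore have a partial decomposition of order $k$ of the new graph.

Its core contains $X\cap(P\cup M)$ and every $v\in M$ whose path meets $X$. It is a witness, with $x_b$ serving the terminal $M$ and the other terminals keeping their nodes.
\end{proof}

\paragraph{Splits.}
A \emph{split} consists of indices $a\ne b$ and a separation $(P,M,Q)$ such that
\[
P,Q\ne\emptyset,\qquad W_a\subseteq P\cup M,\qquad W_b\subseteq Q\cup M,\qquad |M|=\flow(W_a,W_b).
\]
A configuration without a split is \emph{reduced}. A split can be found in polynomial time if one exists: try all choices of $a$, $b$, one vertex of $P$ and one vertex of $Q$, and compute a minimum vertex cut for each choice.

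Each terminal is a clique, so it lies in $P\cup M$ or in $Q\cup M$. Assign each terminal to one side that contains it, with $W_a$ on the first side and $W_b$ on the second. Let $\I_P$ be the restriction to $P\cup M$, with allowance $\ell_b$ for $M$. Let $\I_Q$ be the restriction to $Q\cup M$, with allowance $\ell_a$ for $M$.

\begin{lemma}[Split]\label{lem:split}
Neither $\I_P$ nor $\I_Q$ has a larger value of $\mu$ or $\psi$ than $\I$, and $\nu(\I_P)+\nu(\I_Q)\le\nu(\I)$. If $\I$ has a witness, then so do $\I_P$ and $\I_Q$. Covers of $\I_P$ and $\I_Q$ can be combined into a cover of $\I$ in polynomial time.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:restrict}(a) handles $\mu$. The sum $\psi$ does not increase, because $M$ inherits the allowance of a removed terminal. A nonadjacent pair of $H$ survives in at most one of the two graphs, and a pair in $P\times Q$ survives in neither. This gives the bound on $\nu$.

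Take $|M|$ disjoint paths from $W_a$ to $W_b$. Each meets $M$ exactly once. Their portions from $M$ to $W_b$ lie in $Q\cup M$ and end in distinct vertices of $W_b\subseteq B_{x_b}$, so at most $\ell_b$ of these portions avoid $X$. Lemma~\ref{lem:restrict}(b) gives a witness for $\I_P$, and the case of $\I_Q$ is symmetric.

Finally, each of the two covers has an inner bag that contains the clique $M$. Joining these two nodes by an edge gives a cover of $\I$.
\end{proof}

\paragraph{Resets.}
When an allowance reaches $2s$, we guess which vertices of the terminal lie outside the core and replace them by an important cut. The proof is in Appendix~\ref{app:reset}.

\begin{lemma}[Reset]\label{lem:reset}
Suppose that $\ell_b=2s$. In time $8^Kn^{O(1)}$ one can list at most $8^K$ restrictions of $\I$, each with $J=\{b\}$ and with allowance $s$ for the new terminal, such that:
\begin{enumerate}
\item[\textup{(a)}] a cover of any listed restriction extends to a cover of $\I$ in polynomial time;
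\item[\textup{(b)}] if $\I$ has a witness, then so does some listed restriction.
\end{enumerate}
\end{lemma}

\paragraph{Random moves.}
Suppose that all allowances are smaller than $2s$. To \emph{merge} two terminals, we turn their union into a clique and replace both terminals by this union, with allowance $2s$. To \emph{grow} $W_b$, we choose $w\in W_b$ uniformly at random and take any neighbor $v$ of $w$ outside $W_b$. We then add $v$ to $W_b$, turn the enlarged set into a clique, and increase $\ell_b$ by one.

A \emph{random move} picks an ordered pair $(a,b)$ of distinct indices and one of three actions, both uniformly. The actions are to merge $W_a$ and $W_b$, to grow $W_b$, and to grow both $W_a$ and $W_b$. In the last case, both new vertices are chosen before any edges are added. The move is \emph{accepted} if the required vertices exist, all terminals still have size at most $K$, and $\mu$ has strictly decreased.

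A move increases $\psi$ by at most two and does not increase $\nu$. It only adds edges, and the union of the terminals does not shrink. Hence a cover of the new configuration is also a cover of the old one. The next lemma is the central step.

\begin{lemma}[Progress]\label{lem:progress}
Let $\I$ be a reduced configuration with at most $m$ terminals that has a witness. Suppose that $|\bigcup_iW_i|>K$ and that all allowances are smaller than $2s$. With probability at least $s^2/(3m^2K^2)$, a random move is accepted and produces a configuration that has a witness.
\end{lemma}

\begin{proof}
There are at least two terminals, since each has size at most $K$. If the witness conditions hold after a move, then (F1) bounds the size of each terminal by $k+2s\le K$, so sizes need not be checked separately.

A move does not decrease $\lambda_i$ for any terminal that is not merged. In particular, every merge decreases $\mu$, since it replaces two terms of value at least $2K$ each by one term of value at most $3K$. A given pair and action are selected with probability at least $1/(3m^2)$. We are therefore done if some merge produces a configuration with a witness, and we assume from now on that none does. Then no terminal contains another, because merging such a pair preserves the witness.

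\emph{Step 1: consequences of being reduced.} Let $a\ne b$ and $|W_a|\ge|W_b|$, and let $M$ be a minimum $(W_a,W_b)$-separator. The sets $W_a\setminus M$ and $W_b\setminus M$ are cliques, and no component of $H-M$ meets both. If $H-M$ had two or more components, we could distribute them between nonempty sets $P$ and $Q$ and obtain a split. So $H-M$ has at most one component. Consequently, whenever $M$ is an $(A,B)$-separator, it contains $A$ or $B$.

Taking $A=W_a$ and $B=W_b$ gives
\begin{equation}\label{eq:linked}
\flow(W_a,W_b)=|W_b|.
\end{equation}
For $A\supseteq W_a$ and $B\supseteq W_b$, an $(A,B)$-separator of size at most $|W_b|$ is thus a minimum $(W_a,W_b)$-separator, and it contains $A$ or $B$. Hence
\begin{equation}\label{eq:gain}
A\supseteq W_a,\quad B\supseteq W_b,\quad |A|,|B|>|W_b|
\qquad\Longrightarrow\qquad \flow(A,B)>|W_b|.
\end{equation}

\emph{Step 2: exposing a terminal.} Call $W_b$ \emph{exposed} in a witness if $|W_b\setminus X|\ge s$. Let $T$ be the tree of a witness and $y$ an inner node. Suppose that $|W_b\setminus B_y|\ge s$ and that the component of $T-y$ containing $x_b$ contains no other $x_i$. We claim that there is a witness in which $W_b$ is exposed and the sets $W_i\setminus X$ for $i\ne b$ are unchanged.

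Let $x_b=y_0,y_1,\dots,y_r=y$ be the path in $T$ from $x_b$ to $y$. Let $h\ge1$ be the least index with $|W_b\setminus B_{y_h}|\ge s$. If $h=1$, then $W_b$ is already exposed by (F1). Otherwise $y_{h-1}$ is inner and $|W_b\setminus B_{y_{h-1}}|<s$. By deleting vertices of $W_b\setminus B_{y_h}$ from $B_{y_{h-1}}$ one at a time, we reach a set $B^*$ with
\[
B_{y_{h-1}}\cap B_{y_h}\subseteq B^*\subseteq B_{y_{h-1}}
\qquad\text{and}\qquad |W_b\setminus B^*|=s .
\]
Subdivide the edge $y_{h-1}y_h$ by an inner node with bag $B^*$. Contract the whole subtree on the $x_b$ side of this node to one outer node, whose bag is the union of the contracted bags, and let it be the new $x_b$. By (F1), the new core misses exactly $s\le\ell_b$ vertices of $W_b$. Every other $x_i$ keeps its bag and its neighbor, so (F1) also shows that $W_i\setminus X$ is unchanged. This proves the claim.

\emph{Step 3: growing an exposed terminal.} Suppose that $W_b$ is exposed and that $|W_b|\le|W_a|$ for some $a\ne b$. With probability at least $s/K$, the random vertex $w\in W_b$ lies outside $X$. In that event, (F2) shows that $w$ lies only in $B_{x_b}$, and so $w\notin W_a$. By~\eqref{eq:linked}, there are $|W_b|$ disjoint paths from $W_b$ to $W_a$. The second vertex of the path from $w$ is a neighbor of $w$ outside $W_b$, so the vertex $v$ exists.

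Whichever neighbor $v$ is taken, it lies in $B_{x_b}$ by (F2). The new edges lie in this bag, and $|W_b\setminus X|$ increases by at most one. The same partial decomposition therefore remains a witness.

\emph{Step 4: three or more terminals.} Let $W_a$ be a largest terminal and root $T$ at $x_a$. Let $y$ be a deepest node that has two of the nodes $x_i$, $i\ne a$, as descendants, and call them $x_b$ and $x_c$. Then $y$ is inner. The nodes $x_b$ and $x_c$ lie in different components of $T-y$, and these components contain no other $x_i$.

Suppose that $|W_b\setminus B_y|<s$ and $|W_c\setminus B_y|<s$. Replace the two components by a single outer node adjacent to $y$, whose bag is the union of their bags. This is a witness for the merge of $W_b$ and $W_c$, which we have excluded.

So we may assume that $|W_b\setminus B_y|\ge s$, and Step~2 exposes $W_b$. By Step~3, growing $W_b$ preserves a witness with probability at least $s/K$. Since $W_c\not\subseteq W_a$, we have $|U_b|>|W_a|\ge|W_b|$. Now~\eqref{eq:gain}, with $A=U_b$ and $B=W_b\cup\{v\}$, shows that $\lambda_b$ increases. Hence $\mu$ decreases.

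\emph{Step 5: exactly two terminals.} Let them be $W_a$ and $W_b$, with $|W_a|\ge|W_b|$, and let $y$ be the neighbor of $x_a$. By (F1),
\[
k+3s<|W_a\cup W_b|\le|B_y|+|W_a\setminus B_y|+|W_b\setminus B_y|\le k+2s+|W_b\setminus B_y|.
\]
Thus Step~2 exposes $W_b$. The same argument, applied to the new witness with $a$ and $b$ exchanged, exposes $W_a$ and keeps $W_b$ exposed.

If $|W_a|>|W_b|$, consider the action that grows $W_b$. If $|W_a|=|W_b|$, consider the action that grows both. By Step~3, the action preserves a witness with probability at least $(s/K)^2$. Afterwards both terminals are larger than the old $W_b$, so $\lambda_b$ increases by~\eqref{eq:gain}, and $\mu$ decreases.
\end{proof}

\paragraph{The algorithm.}
No operation increases the number of terminals, so this number stays at most $m$. Put $R=\lceil6m^2K^2/s^2\rceil$. The algorithm of Lemma~\ref{lem:cover} is the first of two mutually recursive procedures.

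\medskip\noindent
$\Solve(\I)$ applies splits until only reduced configurations $\I_1,\dots,\I_r$ remain. For each $j$, it makes $\lceil\log(2\nu(\I)/\nu(\I_j))\rceil$ independent calls to $\Step(\I_j)$. If it obtains a cover of every $\I_j$, it combines them by Lemma~\ref{lem:split}. Otherwise it fails.

\medskip\noindent
$\Step(\I)$ executes the first of the following cases that applies.
\begin{enumerate}
\item If $|\bigcup_iW_i|\le K$, return the cover with the inner bag $\bigcup_iW_i$ and the outer bag $V(H)$.
\item If some $\ell_b=2s$, call \Solve{} on each restriction listed by Lemma~\ref{lem:reset}.
\item Otherwise draw $R$ independent random moves from $\I$, and call \Solve{} on the result of each accepted move.
\end{enumerate}
In cases 2 and 3, any cover returned by a call yields a cover of $\I$, which \Step{} returns. If no call returns a cover, \Step{} fails.

\paragraph{Running time intuition.}
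Initially $\mu\le3Km$, so a branch of the recursion contains at most $3Km$ random moves. Each costs a factor $O(R)$. A move raises $\psi$ by at most two and a reset lowers it by $s$, so a branch contains $O(Km/s)$ resets. Each costs a factor $2^{O(K)}$. Appendix~\ref{app:time} gives the full analysis and completes the proof of Lemma~\ref{lem:cover}.

\subsection{Approximating treewidth in single-exponential time}

As in~\cite{KL}, a bag is covered by first dividing it into a few cliques.

\begin{lemma}[Partition into cliques]\label{lem:partition}
Suppose that $H$ has a tree decomposition with bags of size at most $\kappa$. Let $W\subseteq V(H)$ and $s\ge1$. Then $W$ has a partition into $\lceil|W|/s\rceil$ parts of size at most $s$ such that, after each part is turned into a clique, the graph has a tree decomposition with bags of size at most $\kappa+3s$.
\end{lemma}

\begin{proof}
Root the decomposition. For each $w\in W$, attach a new leaf with bag $\{w\}$ to a node whose bag contains $w$. Duplicate nodes so that each has at most two children. A depth-first walk visits each node at most three times and each leaf once.

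Order $W$ by the times at which the new leaves are visited, and cut this order into consecutive parts of size $s$, the last possibly smaller. Add each part to all bags on the stretch of the walk from its first leaf to its last leaf. The stretch is connected and contains the leaf of every member of the part, so the result is a tree decomposition of the graph with the added cliques. The stretches occupy disjoint time intervals, so each bag receives at most three parts.
\end{proof}

\begin{theorem}[Treewidth approximation]\label{thm:tw}
There is a randomized algorithm that takes an $n$-vertex graph $H$ and a rational $\eps\in(0,1]$, runs in time $2^{O((\tw(H)+1)/\eps^2)}n^{O(1)}$, and always outputs a tree decomposition of $H$. With probability at least $1/2$, all its bags have size at most $(1+\eps)(\tw(H)+1)$.
\end{theorem}

\begin{proof}
Use Theorem~\ref{thm:known} to compute a decomposition with largest bag size $\kappa_0\le2(\tw(H)+1)$. After contracting tree edges with nested bags, it has at most $n$ nodes. If $\eps\kappa_0<12$, run the exact algorithm of Theorem~\ref{thm:known}, which then takes time $2^{O(\kappa_0/\eps)}n^{O(1)}$.

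Otherwise, run the procedure below from this decomposition for every integer $\kappa\in[\kappa_0/2,\kappa_0]$, and output the narrowest decomposition obtained. Put
\[
s=\lfloor\eps\kappa/6\rfloor,\qquad k=\kappa+3s,\qquad K=k+3s\le(1+\eps)\kappa .
\]
Since $\eps\kappa\ge6$, we have $s\ge1$ and $s\ge\eps\kappa/12$. Hence $K/s\le24/\eps$.

While a largest bag $W$ has more than $K$ vertices, perform the following round. Let $m=\lceil|W|/s\rceil$, which is at most $25/\eps$ because $|W|\le2\kappa$. Enumerate the at most $m^{2\kappa}$ partitions of $W$ into $m$ parts of size at most $s$. For each partition, form a configuration from a copy of $H$ by turning the parts into cliques and taking them as terminals, all with allowance $s$. Run the algorithm of Lemma~\ref{lem:cover} on it $\lceil\log(2n^2)\rceil$ times.

If no cover is found, stop. Any cover found is also a partial decomposition of $H$. It has order $K<|W|$ and its core contains $W$. We apply Theorem~\ref{thm:improve} to its inner bags and continue with the improved decomposition.

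Each successful round lowers the largest bag size or the number of bags of that size, so there are at most $n^2$ rounds. Since $m$ and $K/s$ are $O(1/\eps)$, Lemma~\ref{lem:cover} bounds the time of a round by $2^{O(\kappa/\eps^2)}n^{O(1)}$.

One of the values tried is $\kappa=\tw(H)+1$. For this value, Lemma~\ref{lem:partition} provides in each round a partition and a tree decomposition with bags of size at most $k$. Declare all its nodes inner, and attach for each part an outer node whose bag is that part. This is a witness, so the round finds no cover with probability at most $1/(2n^2)$. With probability at least $1/2$ all rounds succeed, and the procedure ends with bags of size at most $K$.
\end{proof}

\subsection{Upper bound and tightness}\label{sec:upper}

\begin{theorem}[\name{} without a given decomposition]\label{thm:main}
There is a randomized algorithm that takes an instance of \name{} and a rational $\eps\in(0,1]$, and always returns an optimal labeling. With $t=\tw(G^2)$, its expected running time is
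\[
O^*\Bigl(2^{O((t+1)/\eps^2)}+L^{(1+\eps)(t+1)}\Bigr).
\]
In particular, \name{} can be solved in expected time $O^*\bigl((L\cdot2^{O(\sqrt{\log L})})^{t+1}\bigr)$.
\end{theorem}

\begin{proof}
Run the algorithm of Theorem~\ref{thm:tw} on $G^2$ independently $\lceil n\log L\rceil$ times, and apply Theorem~\ref{thm:dp} to the narrowest decomposition. With probability at least $1-L^{-n}$, its bags have size at most $(1+\eps)(t+1)$. They always have size at most $n$, so the remaining event adds only a polynomial to the expected time.

Write the first term of the bound as $2^{c(t+1)/\eps^2}$, where $c$ is an absolute constant. If $\log L\ge c$, choose $\eps=1/\lfloor\sqrt{(\log L)/c}\rfloor$. The first term is then at most $L^{t+1}$, and $L^\eps\le2^{2\sqrt{c\log L}}$. If $\log L<c$, choose $\eps=1$, which bounds the base by an absolute constant.
\end{proof}

\begin{remark}[Tightness]
For each fixed $\eps>0$ and all sufficiently large $L$, the expected time is $O^*(L^{(1+\eps)(t+1)})$. Under pw-SETH, Theorem~\ref{thm:lower} excludes deterministic time $O^*(L^{(1-\eps)t})$ for every $L\ge2$. The reduction in Lemma~\ref{lem:reduction} is deterministic, so it excludes randomized algorithms as well if the lower bound of Theorem~\ref{thm:csp} is assumed for them. Under that assumption, the optimal base for \name, including the cost of finding a decomposition, is $L^{1+o(1)}$ as $L\to\infty$.
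\end{remark}

\section{Conclusion and open problems}

We showed that a randomized algorithm solves \name{} with base $L\cdot2^{O(\sqrt{\log L})}$ when no decomposition is supplied. Under pw-SETH, the base cannot be smaller than $L$, even for explicit rewards on planar graphs of maximum degree three.

Three questions remain. The first is whether the factor $2^{O(\sqrt{\log L})}$ can be removed. A running time of $2^{O((t+1)/\eps)}n^{O(1)}$ in Theorem~\ref{thm:tw} would reduce it to a constant. The second is whether the random moves can be derandomized in single-exponential time. The third is to determine the best base for binary labels, where our bound is dominated by the search for a decomposition.

\begin{thebibliography}{99}

\bibitem{AAMW} A.~Agarwal, A.~Agarwal, L.~Masoero, and J.~Whitehouse. Multi-armed bandits with network interference. In \emph{NeurIPS}, 2024.

\bibitem{Bod} H.~L. Bodlaender. A linear-time algorithm for finding tree-decompositions of small treewidth. \emph{SIAM J. Comput.}, 25(6):1305--1317, 1996.

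\bibitem{BDDFLP} H.~L. Bodlaender, P.~G. Drange, M.~S. Dregi, F.~V. Fomin, D.~Lokshtanov, and M.~Pilipczuk. A $c^kn$ 5-approximation algorithm for treewidth. \emph{SIAM J. Comput.}, 45(2):317--378, 2016.

\bibitem{CLL} J.~Chen, Y.~Liu, and S.~Lu. An improved parameterized algorithm for the minimum node multiway cut problem. \emph{Algorithmica}, 55(1):1--13, 2009.

\bibitem{Cygan} M.~Cygan, F.~V. Fomin, \L.~Kowalik, D.~Lokshtanov, D.~Marx, M.~Pilipczuk, M.~Pilipczuk, and S.~Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{GJKM} B.~A.~M. van Geffen, B.~M.~P. Jansen, A.~A.~W.~M. de~Kroon, and R.~Morel. Lower bounds for dynamic programming on planar graphs of bounded cutwidth. \emph{J. Graph Algorithms Appl.}, 24(3):461--482, 2020.

\bibitem{JSK} F.~Jamshidi, M.~Shahverdikondori, and N.~Kiyavash. Graph-dependent regret bounds in multi-armed bandits with interference. arXiv:2503.07555, 2025.

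\bibitem{Kor} T.~Korhonen. A single-exponential time 2-approximation algorithm for treewidth. In \emph{FOCS}, 2021.

\bibitem{KL} T.~Korhonen and D.~Lokshtanov. An improved parameterized algorithm for treewidth. In \emph{STOC}, 2023. Full version: arXiv:2211.07154.

\bibitem{Lam} M.~Lampis. The primal pathwidth SETH. In \emph{SODA}, 2025.

\bibitem{LL} M.~Lampis and Y.~Lu. Pure Nash equilibria in graphical games of bounded width revisited. arXiv:2607.07627, 2026.

\bibitem{LMS} D.~Lokshtanov, D.~Marx, and S.~Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. In \emph{SODA}, 2011.

\bibitem{Marx} D.~Marx. Parameterized graph separation problems. \emph{Theoret. Comput. Sci.}, 351(3):394--406, 2006.

\bibitem{RS} N.~Robertson and P.~D. Seymour. Graph minors. XIII. The disjoint paths problem. \emph{J. Combin. Theory Ser. B}, 63(1):65--110, 1995.

\bibitem{SETK} M.~Shahverdikondori, S.~Elahi, P.~Thiran, and N.~Kiyavash. Neighborhood-aware graph labeling problem. arXiv:2602.08098, 2026.

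\bibitem{Ring} \emph{A refutation of \#ETH via ring CSPs, and its algorithmic consequences}. Preprint, arXiv:2612.34699, 2026.

\end{thebibliography}

\appendix

\section{Further discussion on related work}\label{app:related}

\paragraph{Computing tree decompositions.}
In time single-exponential in the treewidth, Robertson and Seymour~\cite{RS} obtained the ratio $4$. Bodlaender et al.~\cite{BDDFLP} obtained the ratio $5$ with a linear dependence on $n$, and Korhonen~\cite{Kor} lowered this to $2$.

The work closest to Theorem~\ref{thm:tw} is the deterministic $t^{O(t/\eps)}n^{O(1)}$ approximation scheme of Korhonen and Lokshtanov~\cite{KL}. Besides Theorem~\ref{thm:improve}, we take from their paper the partition of a bag into $O(1/\eps)$ cliques, splitting along minimum separators, merging terminals, the pulling argument, and the use of flows as a potential. Pushing a terminal to an important cut also comes from their work.

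The additions here are witnesses whose core may miss part of each terminal, the random growth step of Lemma~\ref{lem:progress}, and the amortization of resets against growth steps. Together they remove the factor $\log t$ from the exponent. The price is randomization and a worse dependence on $\eps$.

\paragraph{Lower bounds for neighborhood interactions.}
Lampis and Lu~\cite{LL} study pure Nash equilibria in graphical games, where constraints are also placed on neighborhoods. They bound the width of $G^2$ in terms of the degree and the width of $G$, and prove tight pw-SETH lower bounds for explicit payoff tables, parameterized by pathwidth and by cutwidth. These are the closest predecessors of Theorem~\ref{thm:lower}. They are stated for directed graphs and do not impose planarity.

The layout of Lemma~\ref{lem:reduction}, with rows that carry values and columns that check constraints, follows Lokshtanov, Marx and Saurabh~\cite{LMS}. Van Geffen et al.~\cite{GJKM} showed, for other problems and for cutwidth, that bounds of this kind can survive the restriction to planar graphs.

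\paragraph{Choice of hypothesis.}
A recent preprint~\cite{Ring} announces a refutation of the counting version of the Exponential Time Hypothesis, which would refute SETH as well. We do not use this result, but it is a reason to base lower bounds on the weaker pw-SETH. Theorems~\ref{thm:tw} and~\ref{thm:main} are unconditional.

\section{Omitted proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:reset}}\label{app:reset}

\begin{proof}
\emph{The list.} Consider each set $F\subseteq W_b\setminus U_b$ with $|F|\le2s$, and put $Z=W_b\setminus F$. For $F=\emptyset$, list the restriction with $M=W_b$ and $Q=\emptyset$.

For $F\ne\emptyset$, let $H'$ be obtained from $H-Z$ by adding a vertex $\tau$ adjacent to $U_b\setminus Z$. Consider each important $(F,\tau)$-cut $S$ of $H'$ with $|S|\le k-|Z|$. Let $Q$ be its reach, and put $M=S\cup Z$ and $P=V(H)\setminus(Q\cup M)$. Then $(P,M,Q)$ is a separation of $H$ with $W_b\subseteq Q\cup M$ and $U_b\cap Q=\emptyset$. List the restriction to $P\cup M$.

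By Theorem~\ref{thm:important}, the list has at most $2^K4^k\le8^K$ entries and is produced in the stated time.

\emph{Part (a).} A cover of a listed restriction has an inner bag that contains $M$. Attach to it an inner node with bag $M\cup F$, and attach to that node an outer node with bag $M\cup Q$. The new inner bag contains $W_b$. Its size is at most $k+2s$ if $F\ne\emptyset$, and it equals $W_b$ otherwise. The result is a cover of $\I$.

\emph{Part (b).} Fix a witness and take $F=W_b\setminus X$. It has at most $2s$ vertices and is disjoint from $U_b$ by (F2). If $F=\emptyset$, the witness remains valid when $\ell_b$ is lowered to $s$.

Otherwise, let $C$ be the component of $H-X$ that contains the clique $F$, and let $N(C)$ be its open neighborhood in $H$. By (F2), the vertices of $C$ lie only in $B_{x_b}$. Hence $C\cap U_b=\emptyset$ and $N(C)\subseteq B_{x_b}\cap X$. By (F1), $|N(C)|\le k$. Since $W_b$ is a clique, $Z\subseteq N(C)$. Thus $N(C)\setminus Z$ is a $(C,\tau)$-cut of $H'$ of size at most $k-|Z|$.

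Among the $(C,\tau)$-cuts of $H'$ of minimum size, choose $S$ with an inclusion-maximal reach $Q$. We check that $S$ is an important $(F,\tau)$-cut. As $C$ is connected and contains $F$, a set disjoint from $C$ is an $(F,\tau)$-cut exactly when it is a $(C,\tau)$-cut, and the two reaches agree. So $S$ is an inclusion-minimal $(F,\tau)$-cut. An $(F,\tau)$-cut whose reach properly contains $Q$ is disjoint from $C$, and is therefore larger than $S$ by the choice of $S$. Hence the restriction defined by $F$ and $S$ is on the list.

By Menger's theorem, $H'$ has $|S|$ paths from $C$ to $\tau$ that meet $C$ only in their first vertices and are disjoint outside $C\cup\{\tau\}$. Each contains exactly one vertex of $S$. Their portions from the second vertex to $S$ are disjoint paths in $H[Q\cup S]$ between $N(C)$ and $S$.

Adding the one-vertex paths on $Z$ gives $|M|$ disjoint paths in $H[Q\cup M]$ from $M$ to $N(C)\subseteq B_{x_b}\cap X$. None of them avoids $X$, so Lemma~\ref{lem:restrict}(b) provides a witness.
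\end{proof}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:time}

\begin{proof}
Every output of \Solve{} or \Step{} is a cover, by Lemmas~\ref{lem:split} and~\ref{lem:reset}(a) and the observation preceding Lemma~\ref{lem:progress}. The operations affect the measures as follows, and none of them increases $\nu$.
\begin{itemize}
\item A split increases neither $\mu$ nor $\psi$.
\item A reset does not increase $\mu$ and lowers $\psi$ by $s$.
\item An accepted move lowers $\mu$ by at least one and raises $\psi$ by at most two.
\end{itemize}
The positive integer $\psi+3\mu$ therefore decreases between any call to \Step{} and the calls to \Step{} nested in it. We use induction on this integer.

By Lemma~\ref{lem:split}, the configurations produced by $\Solve(\I)$ satisfy
\begin{equation}\label{eq:sum}
\sum_{j=1}^r\nu(\I_j)\le\nu(\I).
\end{equation}
In particular $r\le\nu(\I)$, so the splitting takes polynomial time.

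\emph{Success probability.} We show that both procedures succeed with probability at least $1/2$ when their input has a witness. For \Step, case 1 always succeeds, and case 2 follows from Lemma~\ref{lem:reset}(b) and induction. In case 3, Lemma~\ref{lem:progress} and induction show that each of the $R$ independent trials yields a cover with probability at least $s^2/(6m^2K^2)\ge1/R$. All trials fail with probability at most $1/e$.

In \Solve, each $\I_j$ has a witness by Lemma~\ref{lem:split}. All calls to $\Step(\I_j)$ fail with probability at most $\nu(\I_j)/(2\nu(\I))$. By~\eqref{eq:sum} and the union bound, \Solve{} fails with probability at most $1/2$.

\emph{Running time.} Define
\[
\Gamma(\I)=(4R)^{\mu(\I)}\cdot\bigl(4\cdot8^K\bigr)^{(\psi(\I)+2\mu(\I))/s}\ \ge\ 2 .
\]
A split does not increase $\Gamma$. A reset divides it by at least $4\cdot8^K$, and an accepted move divides it by at least $4R$. We claim that $\Step(\I)$ generates at most $\nu(\I)^2\Gamma(\I)$ calls to \Step, counting itself, and that $\Solve(\I)$ generates at most $2\nu(\I)^2\Gamma(\I)$ such calls.

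The procedure \Step{} calls \Solve{} at most $8^K$ times in case 2 and at most $R$ times in case 3. In either case, induction bounds the count by
\[
1+\tfrac12\,\nu(\I)^2\Gamma(\I)\le\nu(\I)^2\Gamma(\I).
\]
For \Solve, we use the inequality $\lceil\log(2z)\rceil\le2+\log z\le2z$, valid for $z\ge1$. Together with~\eqref{eq:sum}, it bounds the count by
\[
\sum_{j=1}^r\frac{2\nu(\I)}{\nu(\I_j)}\cdot\nu(\I_j)^2\,\Gamma(\I)\le2\nu(\I)^2\Gamma(\I).
\]
This proves the claim.

The input satisfies $\mu\le3Km$, $\psi\le2sm$ and $\nu\le n^2+1$. Hence
\[
\log\Gamma\le3Km\log(4R)+(3K+2)\Bigl(2m+\frac{6Km}{s}\Bigr)
=O\Bigl(Km\Bigl(\log m+\frac Ks\Bigr)\Bigr).
\]
Each call to \Step{} adds at most two nodes to a cover. The total time is therefore polynomial in $n$, $R$, $8^K$ and the number of calls, which gives the bound $2^{O(Km(\log m+K/s))}n^{O(1)}$.
\end{proof}

\end{document}
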